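# Timing Games without a Timeliness Vote

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a responsive consensus protocol, a leader that waits before proposing collects more maximal extractable value (MEV). Alpturer, Babel and Saraf counter this with a block reward that falls with the round time. Since leaders can falsify timestamps, they measure that time by a vote of all $n$ validators. We show that one timestamp per block can replace the vote, provided that timeouts and the usual check against future-dated blocks are enforced. Paying each round's reward to both the current and the previous leader makes honest play an equilibrium. Against honest outsiders, no coalition of any size then gains by delaying.

We also find the price of removing every profitable deviation, under every latency realization, for reward-pooling coalitions of size $w\ge2$. Suppose MEV grows at rate $\mu$, rounds last at most $\tau$, payments are nonnegative, and timestamps can be backdated but not post-dated. Then $2w\mu(\tau-s)$ per block suffices when rounds last $s$. As $n\to\infty$, every mechanism whose payments are $o(n)$ must pay $(2w-O(\log w))\mu(\tau-s)$ per block, even if it also collects votes. For monotone mechanisms the factor $2w$ is exact. With unverifiable reports alone, even resisting pairs requires a maximum payment of order $n$.

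## 1 Introduction

A responsive protocol advances as soon as messages arrive. Its leaders may prefer to go more slowly, because a later block is worth more. Alpturer, Babel and Saraf [ABS25] address this *timing game* by paying the leader $B(x)=b(\tau-x)$ for a round of duration $x$, with $b$ large enough to cancel the growth of MEV.

The protocol must then learn $x$. The authors set aside block timestamps as manipulable and have every validator vote on every round's duration. This design has three costs. It needs a voting subprotocol, which they leave to future work. Under standard parameters, its basic promptness guarantee covers only coalitions below $n/3$. And dispersed coalitions still profit from voting falsely for their members.

**Is the vote necessary, and how much coalition resistance can a given block reward buy?**

The vote is not necessary. Charge each leader for the time between its predecessor's timestamp and its successor's. The leader's own timestamp cancels, and its delay is counted in full. Two colluding leaders in consecutive rounds are charged twice for the interval between their blocks. False timestamps can reduce this to a single charge, but a single charge is enough to make waiting unprofitable.

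To remove the gain from false timestamps as well, we let a leader's exposure to round times rise just after it proposes and then fade slowly. Backdating moves time into the next round, where the backdater is more exposed. This loss covers the savings of any $w-1$ earlier leaders. Our lower bound shows that the resulting total exposure, $2w$, is asymptotically the least possible.

### 1.1 Overview of results

The table assumes linear MEV with slope $\mu$ and honest behavior outside the coalition. A *certified* timestamp is one that cannot be post-dated.

| Rule | Data per block | Maximum reward per block | Delay does not pay for | Honesty is optimal for |
|---|---|---|---|---|
| [ABS25] | $n$ votes | $\mu\tau$ | size below $n/3$ | individuals and small co-located whales |
| Shared, $w=1$ | one timestamp | $2\mu\tau$ | any size | individuals |
| Shared, any $w$ | one certified timestamp | $2w\mu\tau$ | any size | all coalitions of size at most $w$ |

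**Early-proposing equilibria.** Theorems 4.3 and 5.1 give the last two rows, for every leader schedule and latency realization. With certified timestamps and random leaders, a coalition holding a fixed stake fraction below $1/2$ gains only $e^{-\Omega(w)}\mu\tau$ per block (Corollary 5.2).

**Simultaneous coalitions.** A variant that permits fines makes every subgame-perfect equilibrium prompt, however the validators are divided among owners (Theorem 5.3). This result needs certified timestamps, known latencies, and a finite epoch with an exact closing timestamp.

**Lower bounds.** Theorem 6.1 shows that the factor $2w$ is optimal up to $O(\log w)$, for $w\ge2$, large $n$, and nonnegative payments of size $o(n)$. The mechanism may be nonlinear, use votes, and inspect a whole epoch. Theorem 6.2 shows that without certification the maximum payment for $w=2$ rises from $O(\mu\tau)$ to $\Omega(n\mu\tau)$. Both bounds concern exact resistance under every latency realization.

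### 1.2 Related work

**Timing incentives.** Timing games were formalized in [SST+23]. The closest work is [ABS25], from which we take the responsive game, the time-averaged utility and the linear reward. That paper also treats certain large coalitions under a low-latency condition. InTime [SXNC25] ties rewards to transaction arrival times witnessed by a committee. More recent work studies competition among several proposers facing a fixed deadline [RDG26, AAG+26]. Our rule has one proposer per round and collects no witness reports.

**Timestamps and shared rewards.** Profitable timestamp manipulation is documented in [YSZ23]. Bitcoin-NG [EGSR16] splits fees between consecutive leaders, and FruitChains [PS17] spreads rewards over a window. Both do so for reasons other than timing. We keep track of shares with a move-to-front list [ST85].

**Mechanism design.** Charging several agents in full for one shortfall is an idea of Holmström [Hol82]. A timestamp that can err in only one direction is a partially verifiable report in the sense of [GL86]. Lemma C.1 adapts Schummer's observation that immunity to two-party bribes can force one agent's payoff to ignore another's report [Sch00].

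### 1.3 Roadmap

Sections 2 and 3 set up the game. Section 4 presents the rule, Section 5 treats large coalitions, and Section 6 gives the lower bounds. Section 7 discusses deployment. Proofs are in Appendices A–C.

## 2 Preliminaries

**Responsive consensus.** Each round has one leader, which may propose once it holds the previous block and a quorum of approvals for it. As in [ABS25], a leader may wait as long as the timeout permits without risking its block.

**Timestamps.** Each block carries a *stamp* chosen by its leader, no smaller than the previous stamp. Validators do not approve a block dated in their future. This check still allows post-dating by about the propagation time, which we model as a *slack* $g_r$.

Stamps are *certified* if the slack is zero. A public beacon that continually broadcasts unpredictable, verifiable values provides certification: a block must quote the value for its stamp. Such a quote does not prove that a block was prompt, since the leader can use an old value.

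## 3 Model

### 3.1 Formal game

There are $n$ validators and an epoch of $N$ rounds. An *environment* specifies the leaders $\ell_r$, the message latencies and the slacks. The latencies determine the time $S_r>0$ from proposal $r-1$ until $\ell_r$ can propose. We assume $0\le g_r\le S_{r+1}$ for $r<N$, $g_N=0$, and $S_r+g_r\le\tau$.

> **Timestamp game.** Set $t_0=\theta_0=0$. In round $r$:
> 1. The leader chooses a delay $\Delta_r\in[0,\tau-S_r-g_r]$ and proposes at time $t_r=t_{r-1}+S_r+\Delta_r$.
> 2. It chooses a stamp $\theta_r\in[\theta_{r-1},\,t_r+g_r]$. The closing stamp is exact: $\theta_N=t_N$.
> 3. It collects MEV $M(S_r+\Delta_r)$.

The function $M$ is positive and nondecreasing. In [ABS25] the timeout is measured at the recipients, so our $\tau$ may need to exceed theirs by up to two one-way block latencies. Those latencies are arbitrarily small in our lower-bound instances.

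A *mechanism* may also collect *votes*. These are unverifiable reports of when each validator received each block led by someone else. The mechanism pays each validator a nonnegative measurable function of the schedule, stamps and votes. For a randomized mechanism we use expected payments. The duration votes of [ABS25] can be computed from these data.

In the *honest profile*, nobody delays and all stamps and votes are true.

### 3.2 Utilities and coalitions

A coalition $C$ pools its rewards, and its members need not be co-located. Its reward $R_C$ is the sum of its payments and MEV. Its utility is $R_C/t_N$.

When it leads round $r$, a coalition knows its past actions, $S_1,\dots,S_r$ and $g_r$. It may have any further information about the environment that does not depend on its actions, including information about the future.

**Definition 3.1.** A mechanism is *$w$-proof* if, in every environment, no coalition of at most $w$ validators can raise its utility by deviating from the honest profile. It is *$w$-proof with certified stamps* if this holds in every environment with zero slack.

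## 4 Early-proposing equilibria from timestamps

Fix $b>0$ such that $M(x)-bx$ is nonincreasing. This is the weak form of the time-decreasing condition in [ABS25].

**Corrected stamps.** No round lasts longer than $\tau$, so later stamps imply lower bounds on earlier proposal times. Define
$$\hat\theta_r=\max_{u\ge r}\,\bigl(\theta_u-(u-r)\tau\bigr).$$
The *raw gap* of round $r$ is $x_r=\theta_r-\theta_{r-1}$, and its *corrected gap* is $\hat x_r=\hat\theta_r-\hat\theta_{r-1}$.

**Lemma 4.1.** Each $\hat x_r$ lies in $[0,\tau]$ and is a nondecreasing function of $(x_1,\dots,x_N)$. Moreover, $\theta_r\le\hat\theta_r\le\max(\theta_r,t_r)$ for $0\le r\le N$. In particular, true stamps are never changed.

**Shares.** Keep the validators in a list, initially in any order. After each round, move its leader to the front. Fix an integer $w\ge1$. In round $r$, the validator in position $p$ has share
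$$\frac{\max(2w-p,\,0)}{w},$$
except that the current leader's share is raised to $1$ if it is smaller.

The *$w$-shared rule* pays each validator its share times $b(\tau-\hat x_r)$ for round $r$. The shares sum to at most $2w$, so the total paid for a round lies in $[0,2wb\tau]$.

For $w=1$, the current and previous leaders each have share $1$. For $w=2$ and distinct leaders, the current leader has share $1$ and the previous three have shares $3/2$, $1$ and $1/2$.

Write $A_r$ for the total share of a coalition $C$ in round $r$.

**Lemma 4.2.** Suppose $\ell_r\in C$. Then $A_r\ge1$. If $r<N$, then also $A_{r+1}\ge1$ and $A_r-A_{r+1}\le1$. If, in addition, at most $w-1$ other members occupy the first $2w-1$ positions in round $r$, then $A_{r+1}\ge A_r$.

Backdating in round $r$ moves time from gap $r$ to gap $r+1$. By Lemma 4.2, this does not help a small coalition.

**Theorem 4.3.** The $1$-shared rule is $1$-proof. For every $w$, the $w$-shared rule is $w$-proof with certified stamps.

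## 5 Coalition resistance

A larger coalition may profit from false stamps. However, it can move time only among gaps adjacent to its own blocks, and its share in each of these is at least $1$.

**Theorem 5.1.** Consider the $w$-shared rule, with any $w$ and any slack. Let $C$ be any coalition, and let all other validators be honest. For every strategy of $C$, there is a strategy that uses the same information, never delays, and has at least the same utility in every environment. Its utility is strictly higher whenever the original strategy delays.

The gain from false stamps falls exponentially in $w$.

**Corollary 5.2.** Consider the $w$-shared rule with certified stamps and $n\ge2w-1$. Let the leaders be independent and uniform, and let the initial list be independently and uniformly random. If $|C|=\alpha n$ with $\alpha<1/2$, then any deviation from the honest profile raises $\mathbb E[R_C]$ by at most
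$$\alpha N\cdot2b\tau\cdot\exp\bigl(-(2w-1)(1-2\alpha)^2/2\bigr).$$

**The infinite game.** In the infinite game of [ABS25], Theorems 4.3 and 5.1 need no closing stamp. Define $\hat\theta_r$ by a supremum. Any round led by an honest outsider has a true stamp, so by Lemma 4.1 it closes an epoch. With uniformly random leaders and $C\ne[n]$, there are almost surely infinitely many such rounds. The weak utility inequalities hold at each of them, and therefore hold for the long-run averages whenever these exist.

**Simultaneous coalitions.** The results so far assume honest outsiders. To treat many strategic owners at once, consider the following *fined rule*. Round $r$ pays $b(\tau-x_r)$ to $\ell_r$ and, if $r\ge2$, pays $b'(\tau-x_r)$ to $\ell_{r-1}$, where $b'>b$. The rule uses raw gaps, so payments can be negative.

**Theorem 5.3.** Assume that stamps are certified, the environment is commonly known, and $M(x)-bx$ is strictly decreasing. Partition the validators arbitrarily among owners. Let each owner $C$ maximize $R_C-\lambda_Ct_N$ for some cost of time $\lambda_C\ge0$. Under the fined rule, the epoch has a subgame-perfect equilibrium, and in every such equilibrium all blocks are proposed without delay.

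The timeliness vote lacks this property. Suppose it uses an order statistic below the maximum, and everyone votes zero. No individual can then move the aggregate, so individuals with a small cost of time all delay.

## 6 The price of coalition resistance

In this section $M(x)=\mu x+\mu_0$ with $\mu>0$. We use an epoch in which every validator leads once, so $N=n$ and $\ell_r=r$. Let $K$ bound the payment to any one validator.

For $s\in(0,\tau)$, take the supremum of the total payment per block over honest executions with all $|S_r-s|<\varepsilon$. Its limit as $\varepsilon\to0$ is the mechanism's *cost at round time $s$*, written $\mathrm{cost}(s)$. With $b=\mu$, the $w$-shared rule has $K=O(w\mu\tau)$ and
$$\mathrm{cost}(s)\le2w\mu(\tau-s).$$

Call a mechanism *monotone* if increasing one $S_r$, with block latencies fixed, never raises a payment in an honest execution. The shared rules and the rule of [ABS25] are monotone. Let $H_k$ denote the $k$th harmonic number.

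**Theorem 6.1.** Fix $w\ge2$ and $s\in(0,\tau)$. For each $n$, take a mechanism that is $w$-proof with certified stamps, and suppose $K=o(n)$. Then
$$\liminf_{n\to\infty}\ \mathrm{cost}(s)\ \ge\ (2w-3H_{2w-1})\,\mu(\tau-s).$$
If the mechanisms are monotone, the bound is $2w\mu(\tau-s)$.

The proof first shows that votes cannot affect payments on a family of honest executions. It then shows that a leader's exposure to round times can fade only as fast as its successors' incentives to stamp truthfully allow. A stretch of slow rounds therefore takes a large amount from its leaders. Payments are nonnegative, so that amount must have been on offer when the rounds were fast.

If stamps can also be post-dated, the exposure cannot fade at all.

**Theorem 6.2.** For $n\ge2$, every $2$-proof mechanism has
$$K\ge n\mu\tau/6-\tfrac23M(\tau).$$
This holds even if the slack never exceeds the block latency. In particular, it applies to mechanisms that use only unverifiable reports of proposal and receipt times.

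Thus no change of aggregator makes the timeliness vote $2$-proof with bounded rewards as $n$ grows. One certified stamp per block achieves this with at most $4\mu\tau$ per block.

## 7 Guidance for practice

**Choosing $w$.** If the goal is promptness, $w=1$ and the ordinary stamp check suffice. A larger $w$ also limits the extra reward that large owners obtain from false stamps, but it needs certification. We have idealized the beacon as continuous.

**Settlement.** A new stamp can revise earlier corrected gaps, though never past the last true stamp. Rewards should therefore remain adjustable for some time after a block.

**What is given up.** A faulty leader can reduce its neighbors' rewards with a false stamp, whereas an order statistic of votes tolerates false reports from a minority. Also, Theorem 4.3 gives an equilibrium for every realization, but it does not claim that honesty is optimal after someone else has backdated.

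## 8 Conclusion

Manipulable timestamps are enough to deter timing games, at twice the block reward of the timeliness vote. With certified stamps, exact resistance to coalitions of size $w$ costs a factor asymptotic to $2w$, and votes cannot lower it. It remains open whether non-monotone rules can save the $O(\log w)$ term, and whether the exponential rate in Corollary 5.2 is optimal.

## A Equilibrium results (Section 4)

**Proof of Lemma 4.1.** For $u>r$ we have
$$\theta_u\le t_u+g_u\le t_{u-1}+\tau\le t_r+(u-r)\tau.$$
This gives $\theta_r\le\hat\theta_r\le\max(\theta_r,t_r)$.

Put $o_r=\hat\theta_r-\theta_r$, so $o_N=0$. The recursion $\hat\theta_{r-1}=\max(\theta_{r-1},\hat\theta_r-\tau)$ gives
$$\hat x_r=\min(x_r+o_r,\ \tau),\qquad o_{r-1}=\max(x_r+o_r-\tau,\ 0).$$
The remaining claims follow by downward induction on $r$. ∎

**Proof of Lemma 4.2.** Let $\ell_r$ be in position $p$. Its share is $(2w-\min(p,w))/w\ge1$ in round $r$ and $(2w-1)/w\ge1$ in round $r+1$. So its share rises by $\min(p-1,w-1)/w$.

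Any other member loses at most $1/w$. It loses nothing unless it was both ahead of $\ell_r$ and among the first $2w-1$ positions. If $z$ other members occupy those positions, then
$$A_r-A_{r+1}\le\frac{\min(p-1,z)-\min(p-1,w-1)}{w}.$$
This is at most $0$ when $z\le w-1$. It is always at most $1$, because $z\le2w-1$. ∎

**Proof of Theorem 4.3.** Fix an environment and a deviation by $C$. Put $\beta_r=t_r-\hat\theta_r$. By Lemma 4.1, $\beta_r=0$ if $r\in\{0,N\}$ or $\ell_r\notin C$. Also,
$$\hat x_r=S_r+\Delta_r-\beta_r+\beta_{r-1}.$$
Shares depend only on the schedule. Summation by parts shows that the change in $R_C$ from honest play is
$$\sum_{r:\,\ell_r\in C}\bigl[M(S_r+\Delta_r)-M(S_r)-bA_r\Delta_r\bigr]\ +\ b\sum_{r<N:\,\ell_r\in C}\beta_r(A_r-A_{r+1}).\tag{1}$$
The first sum is nonpositive for every coalition, since $A_r\ge1$ and $M(x)-bx$ is nonincreasing.

If $w=1$ and $C=\{\ell_r\}$, then $A_r=A_{r+1}=1$, so the second sum vanishes. If stamps are certified and $|C|\le w$, then $\beta_r\ge0$ by Lemma 4.1 and $A_r\le A_{r+1}$ by Lemma 4.2. The second sum is then nonpositive.

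In both cases, the deviation neither raises $R_C$ nor lowers $t_N$. Rewards are nonnegative, so it does not raise utility. ∎

## B Coalition resistance results (Section 5)

**Proof of Theorem 5.1.** Fix an environment and the coalition's random choices, and consider the resulting execution. Its *waiting intervals* are $[t_r-\Delta_r,t_r]$. Let $\varphi(t)$ be $t$ minus the total waiting time in $[0,t]$. The map $\varphi$ is nondecreasing and $1$-Lipschitz, and
$$\varphi(t_r)=S_1+\dots+S_r=:t'_r.$$

The new strategy simulates the old one, proposes immediately, and uses the stamp $\theta'_r=\varphi(\theta_r)$. For $r<N$ we have $\theta_r\le t_r+S_{r+1}$, so this stamp does not depend on later waiting intervals and can be computed in round $r$.

Honest outsiders stamp $t'_r=\varphi(t_r)$, so $\theta'_r=\varphi(\theta_r)$ holds in every round. The new stamps are feasible: they are nondecreasing, $\theta'_r\le t'_r+g_r$, and $\theta'_N=t'_N$.

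Since $\varphi$ is $1$-Lipschitz, $x'_r\le x_r$ for all $r$. Lemma 4.1 then gives $\hat x'_r\le\hat x_r$ for all $r$, and
$$\sum_r(\hat x_r-\hat x'_r)=t_N-t'_N=\sum_r\Delta_r=:D.$$

If neither endpoint of gap $r$ is a block of $C$, both endpoints have true stamps, so $\hat x_r=\hat x'_r=S_r$. Every other gap has $A_r\ge1$ by Lemma 4.2. Hence the coalition's payments rise by at least $bD$. Its MEV falls by at most $bD$, and the epoch shortens by $D$.

Utility therefore does not fall. If $D>0$, the coalition leads some round and has positive reward, so its utility rises strictly. ∎

**Proof of Corollary 5.2.** Let $Z_r$ count the members of $C$ in the first $2w-1$ positions in round $r$. For $r<N$, let $q_r$ be the first later round led by an outsider, or $N$ if there is none. The stamp of round $q_r$ is true, so $\hat\theta_r\ge t_r-(q_r-r)\tau$. Thus $0\le\beta_r\le(q_r-r)\tau$.

By (1) and Lemma 4.2, the gain from any deviation is at most
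$$b\tau\sum_{r<N}\mathbf 1[\ell_r\in C]\ \mathbf 1[Z_r\ge w]\ (q_r-r).$$
The three factors depend, respectively, on the current leader, on the initial list and past leaders, and on future leaders. They are therefore independent. The first has mean $\alpha$, and the third has mean at most $1/(1-\alpha)\le2$.

By symmetry the list is uniformly random in each round. So $Z_r$ counts the members of $C$ in a sample of size $k=2w-1$ drawn without replacement. Hoeffding's inequality [Hoe63] states that $\Pr[Z_r/k\ge\alpha+\eta]\le e^{-2k\eta^2}$ for $\eta>0$. Taking $\eta=1/2-\alpha$ completes the proof. ∎

**Proof of Theorem 5.3.** Split the epoch into maximal *runs* of rounds with the same owner. We prove the following by backward induction on runs. After any history preceding a run $p,\dots,q$, its owner in equilibrium never delays during the run, sets $\theta_p=t_p$, and, if $q<N$, sets $\theta_q=\theta_p$.

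Call the amounts subtracted from the constant payments *charges*. In the final run the owner's charges are
$$b(\theta_p-\theta_{p-1})+(b+b')(t_N-\theta_p)=b(t_p-\theta_{p-1})+(b+b')(t_N-t_p)+b'(t_p-\theta_p).$$
The first two terms on the right charge at least $b$ per unit of delay, which strictly exceeds the MEV gained. The last term is nonnegative. Every optimum therefore has no delay and $\theta_p=t_p$.

Now let $q<N$, and assume the claim for later runs. Then $\theta_{q+1}=t_{q+1}$. Each gap after $q+1$ is fixed by the environment, except for gaps internal to the final run. Those have a fixed sum and are all charged to one owner at the same rate. So no owner's total payment for rounds after $q+1$ depends on play in the current run. Later MEV is also fixed.

The current owner's charges in rounds $p,\dots,q+1$ are
$$b(\theta_p-\theta_{p-1})+(b+b')(\theta_q-\theta_p)+b'(t_{q+1}-\theta_q),$$
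which equals
$$b(t_p-\theta_{p-1})+b'(t_{q+1}-t_p)+(b'-b)(t_p-\theta_p)+b(\theta_q-\theta_p).$$
The first two terms again charge at least $b$ per unit of delay. The last two are nonnegative, and they vanish exactly when $\theta_q=\theta_p=t_p$. The cost of time only adds to the loss from delay. This proves the claim.

For existence, let every owner propose promptly, stamp truthfully at the start of each run and in round $N$, and otherwise repeat the previous stamp. The same expressions show that this is optimal after every history, including histories that end inside a run. ∎

## C Lower bounds (Section 6)

### C.1 Constraints on payments

Fix a mechanism that is $w$-proof with certified stamps, where $w\ge2$. Choose $0<\varepsilon<\min(s,\tau-s)/3$, and let $X=(s-\varepsilon,\tau-\varepsilon)^n$.

We use environments $(x,d)$ with $x\in X$. Block $r$ reaches validator $k\ne r$ after latency $d_{r,k}\in(0,\varepsilon)$, and the latencies of the approvals are chosen so that $S_r=x_r$. In the honest execution, the stamps are $t_r=x_1+\dots+x_r$ and the votes are $t_r+d_{r,k}$. Let $P_i(x,d)$ be the resulting payment to $i$, and let $P_C=\sum_{i\in C}P_i$.

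**Lemma C.1.** $P_i(x,d)$ does not depend on $d$.

*Proof.* Suppose $d$ and $d'$ differ only in the latencies to validator $k$. By changing its votes, $k$ can turn either honest transcript into the other. This affects neither MEV nor time. Hence $P_C(x,d)=P_C(x,d')$ for $C=\{k\}$ and for every $C=\{i,k\}$. Subtracting gives equality for each $P_i$. Now change $d$ one recipient at a time. ∎

Write $P_i(x)$ from now on. The honest utility of a coalition of size at most $w$ is at most
$$\lambda=\frac{w(K+M(\tau))}{n(s-\varepsilon)}.$$
Put $\mu'=\mu-\lambda$, and let $e_j$ be the $j$th unit vector.

**Lemma C.2.** Let $j\in C$, $|C|\le w$ and $0<\delta<\varepsilon/2$. Whenever the arguments lie in $X$,
$$P_C(x+\delta e_j)\le P_C(x)-\mu'\delta,\tag{2}$$
$$P_C(x-\delta e_j+\delta e_{j+1})\le P_C(x)\qquad(j<n).\tag{3}$$

*Proof.* Take every $d_{r,k}=\varepsilon/2$. If leader $j$ delays by $\delta$ and all reports are true, the transcript is the honest one for $x+\delta e_j$. Let $R$ and $T$ be the coalition's honest reward and the honest duration. The deviation is unprofitable, so
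$$\frac{R+P_C(x+\delta e_j)-P_C(x)+\mu\delta}{T+\delta}\le\frac RT\le\lambda.$$
This gives (2).

Suppose instead that leader $j$ is prompt but backdates by $\delta$. The transcript is then the honest one for $x-\delta e_j+\delta e_{j+1}$, with block $j$ having latencies $\varepsilon/2+\delta$. MEV and time are unchanged, so Lemma C.1 gives (3). ∎

The payments need not be differentiable, so we smooth them. Convolve each $P_i$ with one fixed smooth probability density supported in $(-\varepsilon/2,\varepsilon/2)^n$. The resulting functions $F_i$ are smooth on $(s-\varepsilon/2,\tau-3\varepsilon/2)^n$. They take values in $[0,K]$ and inherit (2) and (3).

Put $a_{r,j}=-\partial F_r/\partial x_j$. At every point,
$$\sum_rv_r\,a_{r,j}\ge\mu',\tag{4}$$
$$\sum_rv_r\,(a_{r,j+1}-a_{r,j})\ge0\qquad(j<n),\tag{5}$$
whenever $v$ is the indicator of a set of size at most $w$ containing $j$.

Call $v\in[0,1]^n$ *$j$-admissible* if $v_j=1$ and $\sum_rv_r\le w$. Such a vector is a convex combination of these indicators, so it satisfies (4) and (5) too. For a monotone mechanism, we also have $a_{r,j}\ge0$ for all $r$ and $j$.

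### C.2 A stretch of slow rounds

Put $Q=2w-1$. Consider any $L$ consecutive rounds, relabeled $1,\dots,L$. For $r<L$, define $m_r=\min(Q,L-r)$ and $\pi_r=1/m_r$. Set $\pi_L=1$ and $\Pi=\sum_{r\le L}\pi_r$.

**Lemma C.3.** If $\Pi\le w-1$, or if the mechanism is monotone, then at every point
$$\sum_{r,j\le L}\pi_ra_{r,j}\ge\mu'(L-1+\Pi).$$

*Proof.* Let $W_r=\{r+1,\dots,r+m_r\}$ for $r<L$, and let $W_L=\varnothing$. For $r<L$, summation by parts gives
$$\pi_r\sum_{j\in W_r}a_{r,j}-a_{r,r}=\sum_{j=r}^{r+m_r-1}\Bigl(1-\frac{j-r}{m_r}\Bigr)(a_{r,j+1}-a_{r,j}).$$
Sum over $r<L$ and group the right side by $j$. For fixed $j$, the coefficients are $v_r=\max(1-(j-r)/m_r,\,0)$ for $r\le j$, and zero otherwise. They satisfy $v_j=1$. Since $m_r\le Q$,
$$\sum_rv_r\le\sum_{k=0}^{Q-1}\Bigl(1-\frac kQ\Bigr)=\frac{Q+1}{2}=w.$$
So $v$ is $j$-admissible, and (5) yields
$$\sum_{r<L}\pi_r\sum_{j\in W_r}a_{r,j}\ \ge\ \sum_{r<L}a_{r,r}.$$

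Put $\rho_j=\pi_j+\mathbf 1[j<L]$, which is at least $1$. Adding the remaining terms to both sides gives
$$\sum_{r,j\le L}\pi_ra_{r,j}\ \ge\ \sum_{j\le L}\Bigl(\rho_ja_{j,j}+\sum_{r\le L:\ r\ne j,\ j\notin W_r}\pi_ra_{r,j}\Bigr).$$

If $\Pi\le w-1$, the coefficients in the $j$th bracket, divided by $\rho_j$, form a $j$-admissible vector. By (4), the bracket is at least $\rho_j\mu'$. If the mechanism is monotone, the same bound follows by dropping the inner sum and using $a_{j,j}\ge\mu'$. Finally, $\sum_j\rho_j=L-1+\Pi$. ∎

**Proof of Theorem 6.1.** Start at $\mathbf s=(s,\dots,s)$, and raise the $L$ chosen coordinates together from $s$ to $\tau-2\varepsilon$. Integrate Lemma C.3 along this path. Each $F_r$ is nonnegative at the endpoint, so
$$\sum_{r\le L}\pi_rF_r(\mathbf s)\ge\mu'(L-1+\Pi)(\tau-s-2\varepsilon).$$
Sum over the $n-L+1$ placements of the stretch. Each validator receives total weight at most $\Pi$, and $F_i\ge0$. Therefore
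$$\frac1n\sum_{i=1}^nF_i(\mathbf s)\ \ge\ \frac{n-L+1}{n}\cdot\frac{L-1+\Pi}{\Pi}\cdot\mu'(\tau-s-2\varepsilon).$$

The left side is an average of the payment per block over honest executions whose round times are all within $\varepsilon$ of $s$. Let $\varepsilon\to0$, and then let $n\to\infty$ with $L$ fixed. Since $K=o(n)$, we have $\mu'\to\mu$. Hence
$$\liminf_{n\to\infty}\mathrm{cost}(s)\ge\kappa\,\mu(\tau-s),\qquad\text{where }\kappa=\frac{L-1+\Pi}{\Pi}.$$

For $L\ge Q+1$ we have $\Pi=H_Q+(L-1)/Q$, and so
$$\kappa=2w-\frac{QH_Q}{\Pi}.$$
It remains to choose $L$.

- If the mechanisms are monotone, every $L$ is allowed. Letting $L\to\infty$ gives $\kappa\to2w$.
- If $w\ge5$, then $1+H_Q\le w-1$, so $L=Q+1$ is allowed. Take the largest $L$ with $\Pi\le w-1$. Then $\Pi>w-1-1/Q\ge Q/3$, which gives $\kappa\ge2w-3H_Q$.
- If $2\le w\le4$, take $L=1$. Then $\Pi=1\le w-1$ and $\kappa=1\ge2w-3H_Q$. ∎

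**Proof of Theorem 6.2.** Apply Section C.1 with $w=2$ and $s=\tau/2$. With slack equal to the block latency $\varepsilon/2$, leader $j<n$ can also post-date by any $\delta<\varepsilon/2$. This produces the honest transcript for $x+\delta e_j-\delta e_{j+1}$, with block $j$ having latencies $\varepsilon/2-\delta$. Thus (3) holds in both directions, and (5) is an equality.

Apply this equality to the coalitions $\{j\}$ and $\{r,j\}$. It gives $a_{r,j+1}=a_{r,j}$ for every $r$ and every $j<n$. By (4), $a_{r,j}=a_{r,r}\ge\mu'$ for all $r$ and $j$.

Raise all $n$ coordinates from $\tau/2$ to $\tau-2\varepsilon$. Since $0\le F_r\le K$, we get $K\ge n\mu'(\tau/2-2\varepsilon)$. As $\varepsilon\to0$, this becomes
$$K\ge n\mu\tau/2-2(K+M(\tau)),$$
which rearranges to the claim. ∎
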